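\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}[Prop]{Lemma}
\newcommand{\cqfd}{\hfill$\square$}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\thetab}{{\pmb\theta}}
\newcommand{\Hz}{\mathcal{H}_0}

\begin{document}

\title{Exact sizes of multi-sample tests for the concentration of
Fisher-von Mises-Langevin distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual tests for equal concentrations of several Fisher-von Mises-Langevin
(FvML) distributions with unknown mean directions are calibrated by large-sample
or high-concentration approximations. We ask which common concentration $\kappa$
is least favourable in finite samples. For equal sample sizes in dimension
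$k\geq3$, and given the sum of the resultant lengths, the answer is
$\kappa=\infty$ for every Schur-convex statistic. This yields a version of the
score test that has size exactly $\alpha$ and retains the optimal local powers
found by Ley and Verdebout~(2014). In the same setting, Watson's $F$ test and
Bartlett's test with their normal-theory critical values, although designed for
highly concentrated data, are valid at every concentration and every sample size.
The main step is to prove that the density of $n-R$, with $R$ the resultant length
of $n$ observations, is log-concave relative to its classical gamma approximation.
We also construct a valid and locally asymptotically optimal test for unequal
sample sizes, and show that the equal-size results are false on the circle.
\end{abstract}

\section{Introduction}

Directional statistics deals with observations on the unit sphere
$\mathcal{S}^{k-1}$ of $\mathbb{R}^k$, such as the magnetization directions of
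rock specimens that motivated Fisher~(1953); see Watson~(1983) and Mardia and
Jupp~(2000). Its basic model is the \emph{Fisher-von Mises-Langevin} (FvML)
distribution, which has density
$$
\xb\mapsto \exp(\kappa\,\xb'\thetab)/M(\kappa),\qquad
M(\kappa)=\Gamma(k/2)(2/\kappa)^{k/2-1}I_{k/2-1}(\kappa),
$$
with respect to the uniform law. Here $\thetab\in\mathcal{S}^{k-1}$ is the mean
direction and $\kappa>0$ the concentration. The function $A_k:=M'/M$ is strictly
increasing and concave, and satisfies
$A_k'(\kappa)=1-(k-1)A_k(\kappa)/\kappa-A_k(\kappa)^2$ (Watson~1983).

Consider $m\geq2$ independent FvML samples with sizes $n_i\geq2$, concentrations
$\kappa_i$ and unrelated, unknown mean directions. Let $R_i$ be the length of the
sum of the $i$th sample. The hypothesis $\Hz:\kappa_1=\ldots=\kappa_m$ is assumed
in the standard analysis of variance for directions, and there are two classical
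ways to test it. The first treats $2\kappa_i(n_i-R_i)$ as chi-square with
$(n_i-1)(k-1)$ degrees of freedom, which is correct as $\kappa_i\to\infty$. This
gives the $F$ test of Watson~(1956) and Watson and Williams~(1956), and Bartlett's
test when $m>2$ (Stephens~1969). Mardia and Jupp~(2000) reserve these tests for
concentrated data. The second way relies on large samples and uses the likelihood
ratio and score tests of Larsen \emph{et al.}~(2002) and Watamori and Jupp~(2005).
Ley and Verdebout~(2014) write the score statistic as
\begin{equation}\label{Q}
Q_{\rm Hom}:=\frac{1}{A_k'(\hat\kappa)}\left\{\sum_{i=1}^m\frac{R_i^2}{n_i}
-\frac{1}{n_\bullet}\Big(\sum_{i=1}^mR_i\Big)^2\right\},\qquad
\hat\kappa:=\sum_{i=1}^m\frac{n_i}{n_\bullet}A_k^{-1}(R_i/n_i),
\end{equation}
with $n_\bullet:=\sum_in_i$. They prove that the test $\phi_{\rm Hom}$ rejecting
when $Q_{\rm Hom}>\chi^2_{m-1;1-\alpha}$ is locally and asymptotically most
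stringent. If $n_i/n_\bullet\to\lambda_i>0$, its limiting power against the
contiguous alternatives $\kappa_i=\kappa+n_i^{-1/2}c_i$ is
\begin{equation}\label{power}
\Prob\big[\chi^2_{m-1}(\delta)>\chi^2_{m-1;1-\alpha}\big],\qquad
\delta=A_k'(\kappa)\Big\{\sum_ic_i^2-\Big(\sum_i\sqrt{\lambda_i}\,c_i\Big)^2\Big\}.
\end{equation}
Later work relaxes the FvML assumption (Verdebout~2015, 2017) or tests
concentration in growing dimension (Cutting \emph{et al.}~2017). The guarantees
there are asymptotic as well.

In finite samples the null rejection probabilities depend on the common $\kappa$.
The usual conditioning argument for exponential families does not remove this
dependence, because $\Hz$ is a curved hypothesis on the natural parameters
$\kappa_i\thetab_i$. Ley and Verdebout check the level of $\phi_{\rm Hom}$ by
simulation at $\kappa=1,5,10$. This raises a question that we have not seen asked:
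\emph{which value of $\kappa$ is the worst one?}

We answer it for $k\geq3$ and equal sample sizes. Given $\sum_iR_i$, the worst
value is $\kappa=\infty$, simultaneously for $Q_{\rm Hom}$ and for all other
Schur-convex statistics. Calibrating $Q_{\rm Hom}$ there gives a test of size
exactly $\alpha$ which still has the powers~(\ref{power}). We further show that
the high-concentration tests have size exactly $\alpha$ over the whole null
hypothesis. This rests on a shape theorem for the distribution of the resultant
length, which is a statement about the Pearson-Rayleigh random flight. Many exact
formulae are known for flight densities (see Borwein \emph{et al.}~2016), but we
know of no earlier result of this kind. To pass from shape to size we use a
correlation inequality that goes back to the work of Cohen and Sackrowitz~(1987)
on unbiased homogeneity tests in one-parameter exponential families.

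Section~\ref{shapesec} contains the shape theorem. Section~\ref{equalsec} treats
equal sample sizes, and Section~\ref{unequalsec} gives a valid test with the
powers~(\ref{power}) for arbitrary sample sizes. Section~\ref{circlesec} shows
that the restriction to $k\geq3$ is necessary. The longer proofs are in the
appendix. Throughout, $0<\alpha<1$.

\section{The shape of the resultant length distribution}\label{shapesec}

Let $\Ub_1,\Ub_2,\ldots$ be i.i.d.\ uniform on $\mathcal{S}^{k-1}$ and, for
$n\geq2$, let $p_n$ be the density of $\|\Ub_1+\ldots+\Ub_n\|$. The resultant
length $R$ of $n$ FvML observations has density
$M(\kappa)^{-n}M(\kappa r)p_n(r)$. Put $a:=(k-1)/2$, $N:=(n-1)a$ and
$$
g_n(r):=\frac{p_n(r)}{r^a},\qquad \psi_n(r):=\frac{g_n(r)}{(n-r)^{N-1}},\qquad
\eta(x):=\sqrt{2\pi x}\,e^{-x}I_{k/2-1}(x).
$$
Then $\eta(x)$ is proportional to $x^ae^{-x}M(x)$ and tends to $1$ as
$x\to\infty$. The density of $R$ is therefore proportional to
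\begin{equation}\label{dens}
e^{\kappa r}g_n(r)\,\eta(\kappa r)
=e^{\kappa r}(n-r)^{N-1}\,\psi_n(r)\,\eta(\kappa r),\qquad 0<r<n.
\end{equation}
The chi-square approximation consists in dropping the last two factors.

\begin{Prop}\label{shape}
Let $k\geq3$ and $n\geq2$. Then
\begin{itemize}
\item[(i)] $\eta$ is log-concave and nondecreasing on $(0,\infty)$;
\item[(ii)] $g_n$ is log-concave on $(0,n)$, and hence so are $p_n$ and the
density of $R$;
\item[(iii)] $\psi_n$ is log-concave and nondecreasing on $(0,n)$.
\end{itemize}
\end{Prop}

In other words, for every $\kappa$, the density of $2\kappa(n-R)$ is the
$\chi^2_{(n-1)(k-1)}$ density times a nonincreasing log-concave function. Point~(i)
is a known property of Bessel functions. The main assertion is Point~(iii). To
prove it we let the step lengths of the flight vary, and use Euler's identity to
write $(\log\psi_n)'$ as an expectation over the last step. In dimensions $k\geq6$
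we need the following strengthening of Point~(ii), proved in the appendix.

\begin{Lem}\label{extra}
If $k\geq6$ and $n\geq2$, then $g_n(r)(1+1/r)^{(a-1)/2}$ is log-concave on $(0,n)$.
\end{Lem}

\noindent{\bf Proof of Proposition~\ref{shape}.}
(i) Let $\omega(x):=x^aM(x)$ and $y:=\omega'/\omega=a/x+A_k$. The equation for
$A_k'$ gives $y'+y^2=1+a(a-1)/x^2$, so that
$(\omega^2y')'=-2a(a-1)\omega^2/x^3\leq0$. Since $y'<0$ near $0$, we have $y'<0$
everywhere. Thus $\log\eta$ is concave. It has a finite limit at infinity, so it
is nondecreasing.

\medskip
(ii) When $x,y,z$ are the sides of a nondegenerate triangle, let
$$
K(x,y,z):=\frac{\{(x+y)^2-z^2\}\{z^2-(x-y)^2\}}{4xyz},
$$
which is symmetric in its arguments. For other triples we set $K^{a-1}:=0$, also
when $a=1$. The cosine $\Ub_1'\Ub_2$ has density $c(1-t^2)^{a-1}$, so that
$\|x\Ub_1+y\Ub_2\|$ has density $z\mapsto c\,(z/xy)^aK(x,y,z)^{a-1}$. This is the
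radial convolution of Kingman~(1963). Let $G_n(r;l_1,\ldots,l_n)$ be the density
of $\|\sum_jl_j\Ub_j\|$ at $r$, multiplied by $(l_1\cdots l_n/r)^a$. It is
symmetric in the $l_j$, homogeneous of degree $N-1$ in $(r,l_1,\ldots,l_n)$, and
equal to $g_n(r)$ when all $l_j=1$. Moreover $G_2=cK^{a-1}$ and
\begin{equation}\label{rec}
G_n(r;l_1,\ldots,l_n)=c\int_{|r-l_n|}^{r+l_n}K(r,l_n,\rho)^{a-1}\,
G_{n-1}(\rho;l_1,\ldots,l_{n-1})\,d\rho .
\end{equation}
On the convex set $\{r+\rho>1,\ |r-\rho|<1\}$,
$$
\frac1{K(r,1,\rho)}=\frac1{(r+\rho)^2-1}+\frac1{1-(r-\rho)^2}
$$
is a sum of log-convex functions. Hence $K(r,1,\rho)$ is jointly log-concave.
The function $g_2(r)\propto\{r(4-r^2)\}^{a-1}$ is log-concave, and marginals of
log-concave functions are log-concave (Pr\'ekopa~1973). Point~(ii) follows
from~(\ref{rec}) by induction.

\medskip
(iii) As $\psi_2(r)\propto\{r(2+r)\}^{a-1}$, we may take $n\geq3$. Write
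$\gamma_n:=\log g_n$. By~(ii), $\gamma_n'$ can only jump downwards at $r=1$, so it
suffices to work with $r\in(0,n)\setminus\{1\}$.

\medskip
\emph{Step 1: Euler's identity.} The function $G_n$ is $C^1$ near
$(r;1,\ldots,1)$. By symmetry, only the derivatives in $r$ and $l:=l_n$ need to be
examined. If $a>1$, then $G_{n-1}$ is continuous, the kernel in~(\ref{rec})
vanishes at both limits, and its derivatives are $O(d^{\,a-2})$ at distance $d$
from them, which is integrable. If $a=1$, the kernel is constant and $G_{n-1}$ is
continuous at both limits.

Let $\E_r$ denote expectation when $\rho$ has density proportional to
$K(r,1,\rho)^{a-1}g_{n-1}(\rho)$. This is the law of
$\|\Ub_1+\ldots+\Ub_{n-1}\|$ given $\|\Ub_1+\ldots+\Ub_n\|=r$. Define $t$ and $u$ by
$$
\rho^2=r^2+1-2rt,\qquad u=r+1-\rho ,
$$
so that $1-t=(2-u)(2r-u)/(2r)$ and $1+t=u(2r+2-u)/(2r)$. Since $t$ is the cosine
between the last step and the resultant, exchangeability gives $\E_r[t]=r/n$. At
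$(r;1,\ldots,1)$, Euler's identity reads $r\gamma_n'+n\,\partial_l\log G_n=N-1$.
Consequently,
\begin{equation}\label{euler}
\gamma_n'(r)\pm\frac{N-1}{n\mp r}
=\frac{(\partial_r\pm\partial_l)\log G_n}{\E_r[1\mp t]} .
\end{equation}
With the upper signs, the left-hand side is $(\log\psi_n)'(r)$.

\medskip
\emph{Step 2: the case $k=3$.} Here
$(\partial_r+\partial_l)G_n=2c\,g_{n-1}(r+1)$. Thus $(\log\psi_n)'(r)=0$ for
$r>n-2$, while for $r<n-2$
$$
\frac1{(\log\psi_n)'(r)}=\frac12\int_0^{2\min(1,r)}
\frac{g_{n-1}(r+1-u)}{g_{n-1}(r+1)}\,(2-u)\Big(1-\frac u{2r}\Big)\,du .
$$
This is positive, and nondecreasing in $r$ by~(ii). So~(iii) holds for $k=3$.

\medskip
\emph{Step 3: two identities for $k\geq4$.} At $l=1$, differentiation gives
$(\partial_r\pm\partial_l)\log K(r,l,\rho)=\pm(1\mp t)F_\pm$, where
$$
F_+:=\frac{r+1}{r(1+t)}=\frac1u+\frac1{2r+2-u},\qquad
F_-:=\frac{r-1}{r(1-t)}=\frac1{2-u}-\frac1{2r-u}.
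$$
With $\E_r^\pm[\,\cdot\,]:=\E_r[(1\mp t)\,\cdot\,]/\E_r[1\mp t]$,
equation~(\ref{euler}) becomes
\begin{align}
(\log\psi_n)'(r)&=(a-1)\,\E_r^+[F_+],\label{idplus}\\
\gamma_n'(r)&=\frac{N-1}{n+r}-(a-1)\,\E_r^-[F_-].\label{idminus}
\end{align}

\emph{Step 4: stochastic monotonicity.} Up to a factor depending on $r$ only, the
density of $u$ under $\E_r$ is
\begin{equation}\label{udens}
g_{n-1}(\rho)\,\rho^{1-a}\,\{(2r-u)(2r+2-u)\}^{a-1}\{u(2-u)\}^{a-1},
\qquad\rho=r+1-u .
\end{equation}
It is multiplied by $(2-u)(2r-u)$ under $\E^+_r$, and by $u(2r+2-u)$ under
$\E_r^-$. The support is $\max(0,r+2-n)<u<2\min(1,r)$, and both endpoints are
nondecreasing in $r$. Hence $u$ is stochastically nondecreasing in $r$ as soon as
its density is a product of factors that are TP$_2$ in $(r,u)$, that is, have
monotone likelihood ratios. A log-concave function of $r-u$ or of $2r-u$ is such a
factor. The only factor in~(\ref{udens}) that is not TP$_2$ is $\rho^{1-a}$. To
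absorb it, note that $u\leq2$ implies $2r-u\leq2\rho$ and $2r+2-u\leq2(\rho+1)$.
Therefore
\begin{align*}
\partial_r\partial_u\log\frac{(2r-u)^2}{\rho}
&=\frac4{(2r-u)^2}-\frac1{\rho^2}\geq0,\\
\partial_r\partial_u\log\frac{(2r+2-u)^2}{\rho+1}
&=\frac4{(2r+2-u)^2}-\frac1{(\rho+1)^2}\geq0,
\end{align*}
so that both ratios are TP$_2$. We obtain two statements.
\begin{itemize}
\item[(a)] If $a\leq2$, then $u$ is stochastically nondecreasing in $r$ under
$\E_r^+$. Indeed,
$(2r-u)^a\rho^{1-a}=\{(2r-u)^2/\rho\}^{a-1}(2r-u)^{2-a}$.
\item[(b)] If $g_{n-1}(\rho)(1+1/\rho)^{(a-1)/2}$ is log-concave, the same is true
under both $\E_r^+$ and $\E_r^-$. Indeed, (\ref{udens}) is the product of this
function, the two ratios raised to the power $(a-1)/2$, and a function of $u$.
\end{itemize}

\emph{Step 5: conclusion.} The function $F_+$ is positive, decreasing in $r$, and
decreasing in $u$ on $(0,r+1)$, an interval which contains the support. Use~(a)
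for $k=4,5$, and~(b) together with Lemma~\ref{extra} for $k\geq6$. In both cases
the right-hand side of~(\ref{idplus}) is positive and nonincreasing in $r$. \cqfd

\section{Multi-sample tests with equal sample sizes}\label{equalsec}

In this section $k\geq3$ and $n_1=\ldots=n_m=n\geq2$. We write $S:=\sum_iR_i$ and
$W_i:=n-R_i$, and let $\Prob_\kappa$ and $\E_\kappa$ refer to the null hypothesis
with common concentration $\kappa$. The mean directions do not affect the law of
the $R_i$.

\subsection{The least favourable concentration}

A symmetric function is \emph{Schur-convex} if it does not decrease when an amount
is transferred from one coordinate to another that is at least as large. It is
\emph{Schur-concave} if its negative is Schur-convex; an example is
$\prod_if(r_i)$ with $f$ log-concave. Denote by $\Pi_s[f]$ the law on the
hyperplane $\{r_1+\ldots+r_m=s\}$ with density proportional to $\prod_if(r_i)$.
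The next inequality is the one behind the theorem of Cohen and Sackrowitz~(1987).
A proof is included in the appendix.

\begin{Lem}\label{assoc}
Let $f$ be positive and log-concave on a bounded open interval $I$ and zero
elsewhere, and let $s/m\in I$. Then any two bounded measurable Schur-convex
functions on $I^m$ have nonnegative covariance under $\Pi_s[f]$.
\end{Lem}

By~(\ref{dens}), the null law of $(R_1,\ldots,R_m)$ given $S=s$ is
$\Pi_s[g_n\,\eta(\kappa\,\cdot)]$. As $\kappa\to\infty$ it tends to
$\Pi_s^\infty:=\Pi_s[g_n]$. Let also $\Pi_s^{\rm D}:=\Pi_s[f]$ for
$f(r)=(n-r)^{N-1}$ on $(-mn,n)$. Under $\Pi_s^{\rm D}$, the vector
$(W_1,\ldots,W_m)/\sum_iW_i$ is Dirichlet$(N,\ldots,N)$, as it would be if the
chi-square approximation were exact.

\begin{Prop}\label{lf}
For all $\kappa>0$, all $s\in(0,mn)$ and every bounded measurable Schur-convex
$\phi$,
$$
\E_\kappa[\phi(R_1,\ldots,R_m)\mid S=s]\ \leq\ \int\phi\,d\Pi_s^\infty\ \leq\
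\int\phi\,d\Pi_s^{\rm D}.
$$
For the first inequality, $\phi$ need only be defined on $(0,n)^m$.
\end{Prop}

\noindent{\bf Proof.} The first law has density proportional to
$\prod_i\eta(\kappa r_i)$ with respect to the second. The second has density
proportional to $\prod_i\psi_n(r_i)$ with respect to the third, where $\psi_n:=0$
on $(-\infty,0]$. By Proposition~\ref{shape}, both products are bounded and
Schur-concave. As $g_n$ and $(n-r)^{N-1}$ are log-concave, Lemma~\ref{assoc}
applies to both comparisons. \cqfd

\subsection{An exact version of the score test}

With equal sample sizes,
$Q_{\rm Hom}=\sum_i(R_i-S/m)^2/\{nA_k'(\hat\kappa)\}$. Since $A_k^{-1}$ is convex
and $A_k'$ is decreasing, this is a product of two nonnegative Schur-convex
functions, and so is Schur-convex. On $\{S=s\}$ it increases strictly along rays
from the centre, so its law under $\Pi_s^\infty$ has no atom. Let $q_\alpha(s)$ be
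the upper $\alpha$-quantile of that law, and let $\phi^*$ be the test that rejects
$\Hz$ when
$$
Q_{\rm Hom}>q_\alpha(S).
$$
The critical value involves no unknown parameter. For $m=2$, the $p$-value is
$$
2\int_{\max(R_1,R_2)}^{n}g_n(x)g_n(S-x)\,dx\Big/\int_0^ng_n(x)g_n(S-x)\,dx .
$$
For $k=3$, $g_n(r)$ is proportional on $(0,n)$ to
$\sum_j(-1)^j\binom nj(n-r-2j)_+^{n-2}$ (Fisher~1953).

\begin{Prop}\label{score}
Let $k\geq3$ and $m\geq2$.
\begin{itemize}
\item[(i)] For every $n\geq2$ and $\kappa>0$, $\E_\kappa[\phi^*]\leq\alpha$.
Moreover $\E_\kappa[\phi^*]\to\alpha$ as $\kappa\to\infty$, so that $\phi^*$ has
size exactly $\alpha$.
\item[(ii)] If $k=3$, then
$\E_\kappa[\phi^*]\geq\alpha-\frac{m}{2\kappa}(\kappa/\sinh\kappa)^n$.
\item[(iii)] For every $\kappa>0$, $\Prob_\kappa[\phi^*\neq\phi_{\rm Hom}]\to0$ as
$n\to\infty$. Hence $\phi^*$ has the local powers~(\ref{power}), and is locally
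and asymptotically most stringent.
\end{itemize}
\end{Prop}

The proof is in the appendix. The correction matters in small samples. Take $k=3$,
$m=2$ and $\alpha=0.05$. As $\kappa\to\infty$, the statistic~(\ref{Q}) converges
in law to $n(F-1/F)^2/8$ with $F\sim F_{2n-2,2n-2}$. The null rejection
probability of $\phi_{\rm Hom}$ then tends to about $0.16$ for $n=5$ and about
$0.10$ for $n=10$. By~(i) and~(ii), that of $\phi^*$ lies between $0.0486$ and
$0.05$ for $n=10$ and all $\kappa\geq2$.

\subsection{The high-concentration tests}

These tests apply a normal-theory test of equal variances to $W_1,\ldots,W_m$.
The statistics of Bartlett, Hartley and Cochran are
$$
2N\Big\{m\log\Big(\frac1m\sum_iW_i\Big)-\sum_i\log W_i\Big\},\qquad
\frac{\max_iW_i}{\min_iW_i},\qquad\frac{\max_iW_i}{\sum_iW_i}.
$$
All three are scale-invariant and Schur-convex. For $m=2$ they all give Watson's
two-sided $F$ test.

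\begin{Prop}\label{classical}
Let $k\geq3$ and $m,n\geq2$. Let $T$ be a measurable, scale-invariant,
Schur-convex function on $(0,\infty)^m$, and let $Y_1,\ldots,Y_m$ be i.i.d.\
$\chi^2_{(n-1)(k-1)}$. Then, for every $x$,
$$
\sup_{\kappa>0}\Prob_\kappa[T(W_1,\ldots,W_m)>x]=\Prob[T(Y_1,\ldots,Y_m)>x].
$$
In particular, the $F$, Bartlett, Hartley and Cochran tests, used with their exact
normal-theory critical values, have size exactly $\alpha$ under $\Hz$.
\end{Prop}

\noindent{\bf Proof.} The indicator of $\{T>x\}$ is Schur-convex in
$(R_1,\ldots,R_m)$, and its integral under $\Pi_s^{\rm D}$ equals the right-hand
side for every $s$. Proposition~\ref{lf} thus gives the upper bound. By
Proposition~\ref{shape}, $\psi_n$ increases to a finite positive limit at $n$.
Hence, by~(\ref{dens}), $2\kappa W_i$ converges to $Y_i$ in total variation as
$\kappa\to\infty$, which gives equality. \cqfd

\medskip
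Using these tests on diffuse data can therefore cost power, but not validity. A
Taylor expansion shows that Bartlett's statistic equals
$\varrho\,Q_{\rm Hom}+o_{\rm P}(1)$ under $\Prob_\kappa$ as $n\to\infty$, where
$\varrho=aA_k'(\kappa)/\{1-A_k(\kappa)\}^2$. Its local power is obtained by
dividing the critical value in~(\ref{power}) by $\varrho$. For $k=3$ and
$\kappa=1,3,5$, we have $\varrho\approx0.58$, $0.94$, $0.996$.

\section{Multi-sample tests with unequal sample sizes}\label{unequalsec}

Proposition~\ref{classical} does not extend to unequal sample sizes. Fix
$n_1\neq n_2$, take uniform data and let $k\to\infty$. Then $R_i^2\to n_i$ in
probability, so the ratio of $(n_1-R_1)/(n_1-1)$ to $(n_2-R_2)/(n_2-1)$ tends to
$(1+n_2^{-1/2})/(1+n_1^{-1/2})\neq1$. Both critical values of the $F$ test tend to
$1$. Since rejection probabilities are continuous at $\kappa=0$, the size of that
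test tends to $1$.

A valid and efficient test can still be built, by bracketing the conditional laws
with the help of both extremes $\kappa=0$ and $\kappa=\infty$. Put
$S_j:=R_1+\ldots+R_j$, $\bar g_j:=g_{n_1}*\cdots*g_{n_j}$ and
$\bar p_j:=p_{n_1}*\cdots*p_{n_j}$. For $j=2,\ldots,m$, let
$$
V_j^-:=\frac{\int_0^{R_j}p_{n_j}(x)\,\bar g_{j-1}(S_j-x)\,dx}
{(p_{n_j}*\bar g_{j-1})(S_j)},\qquad
V_j^+:=\frac{\int_0^{R_j}g_{n_j}(x)\,\bar p_{j-1}(S_j-x)\,dx}
{(g_{n_j}*\bar p_{j-1})(S_j)} .
$$
The proof below shows that $V_j^-\leq V_j^+$. With $\Phi$ the standard normal
distribution function, define
$$
Q^\dagger:=\sum_{j=2}^m\ \min_{V_j^-\leq v\leq V_j^+}\{\Phi^{-1}(v)\}^2 .
$$
The order of the samples is arbitrary but must be fixed in advance.

\begin{Prop}\label{unequal}
Let $k\geq3$ and $m\geq2$.
\begin{itemize}
\item[(i)] For all $n_1,\ldots,n_m\geq2$ and all $\kappa>0$,
$\Prob_\kappa[Q^\dagger>\chi^2_{m-1;1-\alpha}]\leq\alpha$.
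\item[(ii)] If $n_\bullet\to\infty$ and $n_i/n_\bullet\to\lambda_i>0$, then
$Q^\dagger=Q_{\rm Hom}+o_{\rm P}(1)$ under $\Prob_\kappa$. Hence the test in~(i)
has the local powers~(\ref{power}), and is locally and asymptotically most
stringent.
\end{itemize}
\end{Prop}

The proof is in the appendix.

\section{The circular case}\label{circlesec}

For $k=2$ the exponent $a-1$ in~(\ref{rec}) is negative, and the argument of
Section~\ref{shapesec} breaks down. The conclusions of Section~\ref{equalsec} fail
as well, at every sample size and every level.

\begin{Prop}\label{circle}
Let $k=2$, $m=2$ and $n_1=n_2=n\geq2$. For all sufficiently large $\kappa$, both
$\phi^*$ and Watson's two-sided $F$ test have null rejection probability strictly
larger than $\alpha$.
\end{Prop}

This is also proved in the appendix. We do not know which concentration is least
favourable on the circle.

\appendix
\section{Appendix: Proofs}

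We use the following published results.
\begin{itemize}
\item \emph{Efron~(1965).} For independent real variables with log-concave
densities, the conditional expectation of a bounded coordinatewise nondecreasing
function, given their sum, is nondecreasing in the sum.
\item \emph{Brascamp and Lieb~(1976).} If a density on an interval is $e^{-V}$
times a log-concave function, with $V''>0$, then
${\rm Var}(f)\leq\E[(f')^2/V'']$ for smooth square-integrable $f$.
\item \emph{Cule and Samworth~(2010).} Log-concave densities that converge weakly
to a normal law converge uniformly to its density.
\end{itemize}

\noindent{\bf Proof of Lemma~\ref{extra}.} Here $a\geq5/2$; put $b:=(a-1)/2$. We
use Point~(ii) and Steps 1, 3 and 4 of the proof of Proposition~\ref{shape}, none
of which relies on the lemma. For $n=2$ the function is proportional to
$\{r(r+1)\}^b(4-r^2)^{2b}$, which is log-concave. Let $n\geq3$ and assume the
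result for $n-1$. Since $\gamma_n$ is concave, the intervals $(1,n)$ and $(0,1)$
can be treated separately. In the first two cases below we show that
$\gamma_n'-b/r$ is nonincreasing, which suffices because $\log(1+r)$ is concave.

\medskip
\emph{Case 1: $r>1$.} The function $F_-+1/(2r)$ is nondecreasing in $u\in(0,2)$.
Its derivative in $r$ is $2/(2r-u)^2-1/(2r^2)\geq0$. By Step~4(b),
$\E_r^-[F_-]+1/(2r)$ is nondecreasing in $r$. The claim follows
from~(\ref{idminus}).

\medskip
For $r<1$ we work with $h_n(r):=g_n(r)/r^a$, which is proportional to the density
of $\Ub_1+\ldots+\Ub_n$ at a point of norm $r$. Under $\E_r^+$, the density of $t$
is proportional to $h_{n-1}(\rho)(1-t)^a(1+t)^{a-1}$ on $(-1,1)$. With
$\mu(r):=\E_r^+[1/(1+t)]\geq1/2$, identity~(\ref{idplus}) reads
\begin{equation}\label{mu}
\gamma_n'(r)=-\frac{N-1}{n-r}+(a-1)\Big(1+\frac1r\Big)\mu(r).
\end{equation}

\emph{Case 2: $r<1$ and $n=3$.} We have $h_2(\rho)\propto(4-\rho^2)^{a-1}/\rho$.
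In the variables $(r,t)$,
$$
\partial_r\partial_t\log h_2(\rho)
=(a-1)\frac{6+2r^2}{(4-\rho^2)^2}+\frac{1-r^2}{\rho^4}\geq0 .
$$
So $t$ is stochastically nondecreasing in $r$, and $\mu$ is nonincreasing.
By~(\ref{mu}), so is
$\gamma_n'-b/r=-(N-1)/(n-r)+(a-1)\{\mu+(\mu-\frac12)/r\}$.

\medskip
\emph{Case 3: $r<1$ and $n\geq4$.} We first show that
\begin{equation}\label{slope}
r\gamma_n'(r)\leq2(a-1).
\end{equation}
The function $h_2$ is nonincreasing, and convolutions of radially nonincreasing
densities are radially nonincreasing. For even $n$, $h_n$ is therefore
nonincreasing, which gives $r\gamma_n'\leq a\leq2(a-1)$. For odd $n\geq5$,
$h_{n-1}(\rho)$ is nondecreasing in $t$, so that
$$
\mu(r)\leq\frac{\int_{-1}^1(1-t)^a(1+t)^{a-2}dt}{\int_{-1}^1(1-t)^a(1+t)^{a-1}dt}
=\frac a{a-1}.
$$
Then~(\ref{mu}) and $a\geq5/2$ yield
$$
r\gamma_n'(r)\leq a+\frac{r+ar(1-r)}{n-r}\leq a+\frac{1+a/4}{4}\leq2(a-1).
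$$

Now let $v(r,\rho):=-\log K(r,1,\rho)=-\log\{r(1-t^2)/\rho\}$, a convex function,
and let subscripts denote its partial derivatives. Put
$$
L:=\frac{1+t^2-2rt}{1-t^2},\qquad X:=r^2(1+t^2)-2rt=(1-rt)^2-(1-r^2).
$$
From $\partial_rt=(r-t)/r$ and $\partial_\rho t=-\rho/r$ we obtain $v_r=-L/r$ and
\begin{align*}
v_{rr}&=\frac{1+t^2}{r^2(1-t^2)}+\frac{2(r-t)X}{r^3(1-t^2)^2},&
v_{r\rho}&=-\frac{2\rho X}{r^3(1-t^2)^2},\\
v_{\rho\rho}&=\frac{(3X+2)(1+t^2-2rt)+2r^2X}{r^2\rho^2(1-t^2)^2},&
v_{rr}v_{\rho\rho}-v_{r\rho}^2&=\frac{3X+2}{r^4\rho^2(1-t^2)} .
\end{align*}
As $3X+2\geq3(1-r)^2+3r^2-1>0$, the Hessian is positive definite. Hence
$\Sigma:=v_{rr}-v_{r\rho}^2/v_{\rho\rho}$ is positive. Using
$1+L=2(1-rt)/(1-t^2)>0$, we get
\begin{equation}\label{schur}
\frac1{r^2\Sigma}=L+r^2(1+L)\frac{X}{(1-rt)(3X+2)}\leq L+\frac29\,r^2(1+L).
\end{equation}
The inequality is clear for $X\leq0$. For $X>0$ we have $\sqrt X\leq1-rt$, so the
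last fraction is at most $\sqrt X/(3X+2)\leq1/\sqrt{24}<2/9$.

Since $a>2$, the second derivatives of the kernel in~(\ref{rec}) are integrable
and its first derivatives vanish at the limits. We may thus differentiate twice
under the integral. The first derivative gives
$\E_r[L]=r\gamma_n'/(a-1)$, which is at most $2$ by~(\ref{slope}). The second
derivative and the Brascamp-Lieb inequality, applied with $V=(a-1)v(r,\cdot)$, give
$$
-\gamma_n''=(a-1)\E_r[v_{rr}]-(a-1)^2\,{\rm Var}_r(v_r)\geq(a-1)\E_r[\Sigma].
$$
By~(\ref{schur}),
$$
\E_r\Big[\frac1{r^2\Sigma}\Big]\leq2+\frac23r^2\leq2+\frac{2r^2}{1+2r}
=\frac{2(1+r)^2}{1+2r}.
$$
Jensen's inequality now gives $-\gamma_n''\geq b\{r^{-2}-(1+r)^{-2}\}$. The
right-hand side is the second derivative of $b\log(1+1/r)$, so the induction is
complete. \cqfd

\bigskip
\noindent{\bf Proof of Lemma~\ref{assoc}.} We use induction on $m$, the case $m=1$
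being trivial. Let $Z$ be the largest coordinate, and let $f_z$ be the restriction
of $f$ to $(-\infty,z)$. Given $Z=z$, the vector $\mathbf y$ of the other $m-1$
coordinates has law $\Pi_{s-z}[f_z]$. The conditional covariance given $Z$ is
therefore nonnegative by the induction hypothesis. Two nondecreasing functions of
$Z$ have nonnegative covariance, so it remains to show that $\E[\phi\mid Z=z]$ is
nondecreasing for Schur-convex $\phi$.

Let $z<z'$ be interior points of the range of $Z$. We claim that
$$
\int\phi(z,\mathbf y)\,d\Pi_{s-z}[f_z]\leq\int\phi(z',\mathbf y)\,d\Pi_{s-z'}[f_z]
\leq\int\phi(z',\mathbf y)\,d\Pi_{s-z'}[f_{z'}].
$$
On the set where $\max_iy_i<z$ and $s-z'\leq\sum_iy_i\leq s-z$, the function
$\phi(s-\sum_iy_i,\mathbf y)$ is nonincreasing in each $y_i$, because lowering
$y_i$ is a transfer to the largest coordinate. It remains nonincreasing when
extended by $\sup\phi$ for smaller sums and by $\inf\phi$ for larger sums. Efron's
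theorem gives the first inequality. For the second, note that $\Pi_{s-z'}[f_z]$ is
$\Pi_{s-z'}[f_{z'}]$ conditioned on $\{\max_iy_i<z\}$. The indicator of this event
is Schur-concave, so the induction hypothesis applies. \cqfd

\bigskip
\noindent{\bf Proof of Proposition~\ref{score}.} The upper bound in~(i) is the
first inequality of Proposition~\ref{lf}. Let $\tilde\Prob_\kappa$ be the law under
which the $R_i$ are i.i.d.\ with density proportional to $e^{\kappa r}g_n(r)$. Its
conditional law given $S=s$ is $\Pi_s^\infty$, so that
$\tilde\E_\kappa[\phi^*\mid S]=\alpha$. Moreover,
\begin{equation}\label{tilde}
\frac{d\Prob_\kappa}{d\tilde\Prob_\kappa}
=\frac{\prod_i\eta(\kappa R_i)}{\tilde\E_\kappa[\prod_i\eta(\kappa R_i)]}.
\end{equation}
As $0\leq\eta\leq1$, this ratio is at least $1-\sum_i\{1-\eta(\kappa R_i)\}$. Hence
$$
\E_\kappa[\phi^*]\geq\alpha-m\,\tilde\E_\kappa[1-\eta(\kappa R_1)].
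$$
Since $\eta$ is nondecreasing, the last expectation is at most
$\tilde\E_0[1-\eta(\kappa R_1)]$, which tends to $0$. This proves~(i).

For $k=3$, we have $1-\eta(x)=e^{-2x}$ and $M(\kappa)=\sinh(\kappa)/\kappa$. The
density of $R$ integrates to one, so
$\int e^{\kappa r}g_n\geq2\int\sinh(\kappa r)g_n=2\kappa M(\kappa)^n$. Also
$\int e^{-\kappa r}g_n\leq\E\|\Ub_1+\ldots+\Ub_n\|^{-1}\leq1$, because
$\E\|\xb+\Ub_1\|^{-1}=1/\max(1,\|\xb\|)$. Therefore
$\tilde\E_\kappa[e^{-2\kappa R_1}]\leq1/\{2\kappa M(\kappa)^n\}$, which proves~(ii).

For~(iii) we make an observation that also covers unequal sample sizes. Fix
$\kappa$ and put
$Z_i:=\{R_i-n_iA_k(\kappa)\}/\{n_\bullet A_k'(\kappa)\}^{1/2}$. By the delta
method, $Z_i$ converges in law to $\mathcal N(0,\lambda_i)$. Its density is
log-concave, and so converges uniformly. Up to constants, the functions
$e^{\kappa r}g_{n_i}(r)$ and $e^{\kappa r}p_{n_i}(r)$ differ from the density of
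$R_i$ by the factors $1/\eta(\kappa r)$ and
$\{r/(n_iA_k(\kappa))\}^a/\eta(\kappa r)$. Both factors tend to $1$ locally
uniformly in the standardized variable $z$. Suitably normalized, the two functions
thus have the same normal limit. Being log-concave, they are eventually bounded by
$Ce^{-|z|}$. The factors $e^{\kappa r}$ cancel on conditioning on a sum. Dominated
convergence then gives the following.

\begin{quote}
($*$) Let $R_1,\ldots,R_j$ be independent, each $R_i$ having density proportional
to $g_{n_i}$ or to $p_{n_i}$. The law of $(Z_1,\ldots,Z_j)$ given its sum converges
in total variation to the corresponding law for independent
$\mathcal N(0,\lambda_i)$ variables, locally uniformly in the value of the sum.
\end{quote}

As a function of $(Z_1,\ldots,Z_m)$, $Q_{\rm Hom}$ converges locally uniformly to
$\sum_iZ_i^2/\lambda_i-(\sum_iZ_i)^2$. In the normal limit, this form is
$\chi^2_{m-1}$ given $\sum_iZ_i$. Since $\sum_iZ_i$ is tight, ($*$) shows that
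$q_\alpha(S)\to\chi^2_{m-1;1-\alpha}$ in $\Prob_\kappa$-probability. The two tests
therefore agree with probability tending to one under $\Prob_\kappa$, and by
contiguity under the local alternatives. \cqfd

\bigskip
\noindent{\bf Proof of Proposition~\ref{unequal}.} Let
$f_j(x):=g_{n_j}(x)\eta(\kappa x)$ and $\bar f_j:=f_1*\cdots*f_j$. Under
$\Prob_\kappa$, the density of $R_j$ given $S_j=s$ is proportional to
$f_j(x)\bar f_{j-1}(s-x)$. Let $V_j$ be the corresponding distribution function
evaluated at $R_j$. Then $V_j$ is uniform given $(S_j,\ldots,S_m)$, and these
variables determine $V_{j+1},\ldots,V_m$. So $V_2,\ldots,V_m$ are i.i.d.\ uniform,
as in Rosenblatt~(1952), and $\sum_j\{\Phi^{-1}(V_j)\}^2$ is exactly
$\chi^2_{m-1}$.

The ratio $f_j/g_{n_j}$ is nondecreasing, and
$f_j/p_{n_j}\propto e^{-\kappa x}M(\kappa x)$ is nonincreasing. Now
$\bar f_j/\bar g_j$ is the conditional expectation of
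$\prod_{i\leq j}(f_i/g_{n_i})(R_i)$ given the sum, for independent $R_i$ with
densities proportional to $g_{n_i}$. By Proposition~\ref{shape}(ii) and Efron's
theorem, it is nondecreasing. In the same way, $\bar f_j/\bar p_j$ is
nonincreasing. It follows that, as functions of $x$,
$$
\frac{f_j(x)\bar f_{j-1}(s-x)}{p_{n_j}(x)\bar g_{j-1}(s-x)}\ \text{ is
nonincreasing and }\
\frac{f_j(x)\bar f_{j-1}(s-x)}{g_{n_j}(x)\bar p_{j-1}(s-x)}\ \text{ is
nondecreasing.}
$$
Hence $V_j^-\leq V_j\leq V_j^+$ and
$Q^\dagger\leq\sum_j\{\Phi^{-1}(V_j)\}^2$, which proves~(i).

Let $\Lambda_j:=\lambda_1+\ldots+\lambda_j$. By~($*$), both $\Phi^{-1}(V_j^-)$ and
$\Phi^{-1}(V_j^+)$ equal $H_j+o_{\rm P}(1)$, where
$$
H_j:=\frac{Z_j-(\lambda_j/\Lambda_j)(Z_1+\ldots+Z_j)}
{(\lambda_j\Lambda_{j-1}/\Lambda_j)^{1/2}} .
$$
These are the Helmert contrasts, and
$\sum_{j\geq2}H_j^2=\sum_iZ_i^2/\lambda_i-(\sum_iZ_i)^2=Q_{\rm Hom}+o_{\rm P}(1)$.
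Contiguity completes the proof of~(ii). \cqfd

\bigskip
\noindent{\bf Proof of Proposition~\ref{circle}.} Here $N=(n-1)/2$. The function
$\eta$ is bounded, and the large-argument expansion of $I_0$, which may be
differentiated termwise, gives
\begin{equation}\label{etaexp}
\log\eta(x)=\frac1{8x}+\frac1{16x^2}+O(x^{-3}).
\end{equation}
The function $g_n$ is integrable, since
$\sup_{\xb}\E\|\xb+\Ub_1\|^{-1/2}<\infty$. Thus $\tilde\Prob_\kappa$ is well
defined, and~(\ref{tilde}) and $\tilde\E_\kappa[\phi^*\mid S]=\alpha$ still hold.

With $\Ub_1$ fixed, $n-\|\sum_j\Ub_j\|$ has a unique zero as a function of the
other $n-1$ angles, and this zero is a nondegenerate minimum. By the Morse lemma,
$\psi_n(n-w)$ is smooth and positive on some interval $0\leq w\leq\varepsilon<1$.
Under $\tilde\Prob_\kappa$, $(\kappa W_1,\kappa W_2)$ therefore converges in total
variation, with bounded moments, to a pair $(\Gamma_1,\Gamma_2)$ of independent
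Gamma$(N)$ variables. For each $\varepsilon>0$, the event
$\{W_1+W_2>\varepsilon\}$ has probability exponentially small in $\kappa$, under
both $\tilde\Prob_\kappa$ and $\Prob_\kappa$.

Given $S$, both $\phi^*$ and the $F$ test $\phi_F$ reject for large $|W_1-W_2|$.
As $s\to2n$, the law of $W_1/(W_1+W_2)$ under $\Pi_s^\infty$ tends to
Beta$(N,N)$. Hence $\tilde\Prob_\kappa[\phi^*\neq\phi_F]\to0$.
By~(\ref{etaexp}), uniformly on $\{W_1+W_2\leq\varepsilon\}$,
$$
\eta(\kappa R_1)\eta(\kappa R_2)-\eta(\kappa S/2)^2
=\{1+o(1)\}\frac{(W_1-W_2)^2}{16\,\kappa\,\xi^3}
$$
for some $\xi$ between $R_1$ and $R_2$. As
$\tilde\E_\kappa[(\phi^*-\alpha)\eta(\kappa S/2)^2]=0$, equation~(\ref{tilde})
gives
\begin{equation}\label{excess}
\kappa^3\{\E_\kappa[\phi^*]-\alpha\}\longrightarrow
\frac1{16n^3}\E\big[\{\phi_F(\Gamma_1,\Gamma_2)-\alpha\}(\Gamma_1-\Gamma_2)^2\big].
\end{equation}
The limit is positive, because given $\Gamma_1+\Gamma_2$ the test $\phi_F$ has
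mean $\alpha$ and rejects for large $(\Gamma_1-\Gamma_2)^2$. This proves the claim
for $\phi^*$.

For $\phi_F$, write $\log\psi_n(n-w)=\beta_0+\beta_1w+\beta_2w^2+O(w^3)$. The
identity $\int M(\kappa r)p_n(r)dr=M(\kappa)^n$ becomes
$$
\int_0^n\kappa^Nw^{N-1}e^{-\kappa w}\,\psi_n(n-w)\,\eta(\kappa(n-w))\,dw
=C\,\eta(\kappa)^n ,
$$
with $C$ free of $\kappa$. Take logarithms and use~(\ref{etaexp}). The
coefficients of $\kappa^{-1}$ and $\kappa^{-2}$ give
$$
N\beta_1+\frac1{8n}=\frac n8,\qquad
\frac{N\beta_1^2}2+N(N+1)\beta_2+\frac{2N+1}{16n^2}=\frac n{16}.
$$
Thus $\beta_1=(n+1)/(4n)$ and $\beta_2=(3n-1)/(16n^2)>0$. After reducing
$\varepsilon$, $\psi_n$ is log-convex on $(n-\varepsilon,n)$. For
$s>2n-\varepsilon$, the density of $\Pi_s^\infty$ with respect to $\Pi_s^{\rm D}$
then increases with $|W_1-W_2|$. So $\int\phi_F\,d\Pi_s^\infty\geq\alpha$, which
forces $\phi_F\geq\phi^*$ almost everywhere on $\{W_1+W_2<\varepsilon\}$. The
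complement has exponentially small probability, and~(\ref{excess}) gives
$\E_\kappa[\phi_F]>\alpha$ for large $\kappa$. \cqfd

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}\small
\item Borwein, J.M., Straub, A. and Vignat, C. (2016). Densities of short uniform
random walks in higher dimensions. \emph{J. Math. Anal. Appl.} 437, 668--707.
\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn-Minkowski
and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions,
and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22,
366--389.
\item Cohen, A. and Sackrowitz, H.B. (1987). Unbiasedness of tests for
homogeneity. \emph{Ann. Statist.} 15, 805--816.
\item Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave
maximum likelihood estimator of a multidimensional density. \emph{Electron. J.
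Stat.} 4, 254--270.
\item Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Tests of
concentration for low-dimensional and high-dimensional directional data. In
\emph{Big and Complex Data Analysis}. Springer.
\item Efron, B. (1965). Increasing properties of P\'olya frequency functions.
\emph{Ann. Math. Statist.} 36, 272--279.
\item Fisher, R.A. (1953). Dispersion on a sphere. \emph{Proc. Roy. Soc. London A}
217, 295--305.
\item Kingman, J.F.C. (1963). Random walks with spherical symmetry. \emph{Acta
Math.} 109, 11--53.
\item Larsen, P.V., Bl{\ae}sild, P. and S{\o}rensen, M.K. (2002). Improved
likelihood ratio tests on the von Mises-Fisher distribution. \emph{Biometrika} 89,
947--951.
\item Ley, C. and Verdebout, T. (2014). Local powers of optimal one-sample and
multi-sample tests for the concentration of Fisher-von Mises-Langevin
distributions. \emph{Int. Stat. Rev.} 82, 440--456. arXiv:1303.3738.
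\item Mardia, K.V. and Jupp, P.E. (2000). \emph{Directional Statistics}. Wiley.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann.
Math. Statist.} 23, 470--472.
\item Stephens, M.A. (1969). Multi-sample tests for the Fisher distribution for
directions. \emph{Biometrika} 56, 169--181.
\item Verdebout, T. (2015). On some validity-robust tests for the homogeneity of
concentrations on spheres. \emph{J. Nonparametr. Stat.} 27, 372--383.
\item Verdebout, T. (2017). On the efficiency of some rank-based test for the
homogeneity of concentrations. \emph{J. Statist. Plann. Inference} 191, 101--109.
\item Watamori, Y. and Jupp, P.E. (2005). Improved likelihood ratio and score
tests on concentration parameters of von Mises-Fisher distributions.
\emph{Statist. Probab. Lett.} 72, 93--102.
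\item Watson, G.S. (1956). Analysis of dispersion on a sphere. \emph{Mon. Not. R.
Astron. Soc. Geophys. Suppl.} 7, 153--159.
\item Watson, G.S. (1983). \emph{Statistics on Spheres}. Wiley.
\item Watson, G.S. and Williams, E.J. (1956). On the construction of significance
tests on the circle and the sphere. \emph{Biometrika} 43, 344--352.
\end{list}

\end{document}
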